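# A Tight Bound of 9/4 on the Full-Duplex Gain in Millimeter-Wave Backhaul Networks with Maximum Spatial Multiplexing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station in a millimeter-wave (mmWave) backhaul network carries several data streams at once, one per radio frequency (RF) chain. With an ideal full-duplex radio, some chains may transmit while others receive. This paper determines how much this freedom can raise the max-min throughput when the RF chains and links are unchanged. We use the model of Yuan, Lin, Widmer and Hollick, with or without pairwise link interference. The main results assume maximum spatial multiplexing, in which a link carries as many equal-capacity streams as its endpoints allow. We prove that the supremum of the gain is exactly $9/4$. It is $2+\frac{1}{2(g-1)}$ for networks whose shortest odd cycle has length $g$. It is $\frac94-\frac1R$ for networks with at most $R$ RF chains per node, where $R$ is a multiple of four. The upper bounds come from a polynomial-time conversion of full-duplex schedules into half-duplex schedules. The supremum becomes $3/2$ for uniform orthogonal networks, $3$ if full-duplex nodes have separate transmit and receive chains, and $4$ if spatial multiplexing may be limited.

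## I. Introduction

Dense mmWave cellular networks cannot afford a fiber connection at every base station (BS). A few *macro BSs* are wired to the core network, and the remaining *relay BSs* are reached over multihop wireless links. Narrow beams allow many links to operate together. The main limits on a schedule are therefore local: a BS has a fixed number of RF chains, and a half-duplex BS must use all its active chains in the same direction.

Full-duplex radios remove the second limit at the cost of self-interference cancellation. Yuan, Lin, Widmer and Hollick [1] developed scheduling algorithms for both kinds of radio. In their simulations of uniform orthogonal networks, the two optimal max-min throughputs usually coincided. They then used the full-duplex optimum as the benchmark for half-duplex schedules. They also gave a three-node network in which the two optima are $5$ and $3.43$. This raises a question: *how large can the ratio of the two optima be?*

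A natural guess is two, since a half-duplex node could transmit in one half of a frame and receive in the other. Neighbors must choose opposite halves, however, which is impossible around an odd cycle. Spatial multiplexing offers a remedy, because a link that gets less time can use more streams. The answer depends on how far this remedy goes when neighbors have different numbers of RF chains.

The goal of this paper is to find the exact answer. Under the maximum spatial multiplexing model of [1], the gain is at most $9/4$, and no smaller constant is valid. In that model the guess of two is correct if no node has more than four RF chains. It fails in a network of five BSs with at most eight chains each.

The remainder of the paper proceeds as follows. §II reviews earlier work and §III gives the model. In §IV, we convert full-duplex schedules into half-duplex schedules and bound their length. §V constructs networks that match the bounds. §VI extends the analysis to three other models. §VII works through the five-node example, and §VIII concludes. The longer proofs are in the Appendix.

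## II. Related Work

The closest work is [1], which supplies our model. It shows that, without interference, maximum throughput fair scheduling is solvable in polynomial time for full-duplex radios and NP-hard for half-duplex radios. It gives approximation algorithms for the hard cases, but does not determine the largest ratio between the two optima.

Full-duplex gains have been studied in several other models. Xie and Zhang [2] and Tong and Haenggi [3] show how interference reduces the gain below two. Yang *et al.* [4] compare full-duplex operation with half-duplex MIMO for nodes with two active RF chains. Gains above two have also been reported, numerically for multihop networks [5] and under latency constraints for backhaul trees [6]. Recent work [7] schedules full-duplex backhaul trees with residual self-interference. To our knowledge, the worst case over all topologies with arbitrary RF chain numbers has not been determined.

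The active links of a half-duplex timeslot lie in a directed cut. A random cut contains each arc with probability $1/4$, and Alon *et al.* [8] showed that this fraction is asymptotically optimal even for acyclic digraphs. Ai *et al.* [9] treat weighted digraphs. In these works an arc contributes a fixed weight to a cut. In our main model its contribution depends on how many RF chains its endpoints can spare, and the constant $9/4$ comes from this difference.

We use the standard structure of fractional $b$-matchings [10]. Our choice of link capacities adapts the logarithmic convex program of Eisenberg and Gale [11]. The combinatorial arguments behind §VI are also known. The factor $3/2$ goes back to Shannon [12] and, in link scheduling, to Hajek and Sasaki [13]. The coloring bound and the overlapping tournaments are taken from [9]. What §VI adds is that the resulting constants are tight for max-min throughput with free routing. The main contributions are Lemma 3 and Theorems 1–3.

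## III. System Model

The *link network* $L=(V,E)$ is a digraph without loops or parallel arcs. Its nodes are divided into macro BSs $B$ and relay BSs $M\neq\emptyset$. Every relay BS is reachable from a macro BS. Node $v$ has $r(v)\ge1$ RF chains.

We write $\delta^+(v)$, $\delta^-(v)$ and $\delta(v)$ for the arcs leaving, entering and incident to $v$. For a set $A$ of arcs, $x(A)=\sum_{l\in A}x_l$. Cycles, forests and components ignore arc directions, and two opposite arcs form a cycle of length two. The *odd girth* $g$ is the length of a shortest odd cycle, with $g=\infty$ if $L$ is bipartite.

### A. Spatial Multiplexing and Interference Models

A link $l=(u,v)$ supports $d(l)$ streams, where $1\le d(l)\le\min(r(u),r(v))$. There are two models of single-user spatial multiplexing [1]:

1. **REAL-SU-SM.** The streams have capacities $c(l_1)\ge\dots\ge c(l_{d(l)})>0$. Using $k$ of them gives the rate $\sum_{i\le k}c(l_i)$.
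2. **MAX-SU-SM.** This is the special case in which $d(l)=\min(r(u),r(v))$ and all streams of $l$ have the same capacity $c(l)$.

In the *pairwise interference* (PI) model, certain pairs of links cannot be active together. In the *no interference* (NI) model there are no such pairs. Self-interference cancellation is ideal.

### B. Slots and Schedules

**Definition 1 (Slot).** A *full-duplex (FD) slot* is an integer vector $x$ with $0\le x_l\le d(l)$ and $x(\delta(v))\le r(v)$ for all $l$ and $v$, whose support contains no interfering pair. It is a *half-duplex (HD) slot* if no node has both an incoming and an outgoing arc in the support.

Here $x_l$ is the number of active streams on $l$. A *schedule* is a finite list of slots with nonnegative real lengths. The *throughput* $h_v$ of a relay BS is the data entering it minus the data leaving it.

### C. Full-Duplex Gain

Let $\theta_{\rm FD}$ and $\theta_{\rm HD}$ be the largest values of $\min_{v\in M}h_v$ over unit-length FD and HD schedules, respectively. Routing is optimized separately in the two cases.

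**Definition 2 (Gain and Stretch).** The *full-duplex gain* of a network is $\Gamma=\theta_{\rm FD}/\theta_{\rm HD}$. The network *admits stretch* $T$ if, for every unit-length FD schedule, some HD schedule of length at most $T$ carries the same amount of data on every link.

Stretch $T$ implies $\Gamma\le T$. It also bounds the gain for uplink or mixed traffic, because all link loads are preserved.

We allow real capacities. Both optima are continuous in the capacities, so requiring rational values as in [1] changes none of the suprema below.

## IV. Converting Full-Duplex Schedules Under the MAX-SU-SM Model

This section assumes the MAX-SU-SM model with either interference model. We convert one FD slot at a time. Let $F$ be its support. Only links of $F$ will be used, so no interference can arise.

A *load vector* $x\in\mathbb R_{\ge0}^F$ is *served in time* $T$ if $x=\sum_i t_iy^i$ for HD slots $y^i$ and lengths $t_i\ge0$ with $\sum_it_i\le T$. We use three elementary rules:

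- Service times add when vectors are added, and scale when they are scaled.
- If $x$ is served in time $T$, so is any $0\le x'\le x$, by switching links off for part of the time.
- Vectors on node-disjoint subgraphs can be served in parallel.

### A. Reduction to Odd Cycles

The FD slot is a convex combination of extreme points of
$$P=\{x\in\mathbb R_{\ge0}^F : x(\delta(v))\le r(v)\ \text{for all } v\}.$$
It therefore suffices to serve these points. Their structure is standard.

**Lemma 1.** *Let $x$ be an extreme point of $P$. Each component of its support is a tree or has exactly one cycle, which is odd. In a component with a cycle, the loads off the cycle are integers and the loads on the cycle are multiples of $1/2$.*

Call a load vector $y$ *admissible* if $y(\delta^+(v))\le r(v)$ and $y(\delta^-(v))\le r(v)$ for every $v$. Call a node *one-way* if its arcs in the support of $y$ all enter it or all leave it.

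**Lemma 2.** *Let $y$ be admissible.*

1. *If every node is one-way, then $y$ is served in time $1$.*
2. *If the support is a forest, or has exactly one cycle and that cycle contains a one-way node, then $y$ is served in time $2$.*

*Proof.* Both lemmas are proved in Appendix A. ∎

### B. Opening an Odd Cycle

To use Lemma 2, we shift load around an odd cycle until some arc is empty. Different shifts will be combined so that their errors almost cancel.

**Definition 3 (Opening).** Let $n\ge3$ be odd and $x\in\mathbb R^n_{>0}$. A vector $y\in\mathbb R^n_{\ge0}$ is an *opening* of $x$ if

- (O1) $y_i+y_{i+1}\le x_i+x_{i+1}$ for $1\le i<n$;
- (O2) $y_1\le x_1+x_n$ and $y_n\le x_1+x_n$;
- (O3) $y_i=0$ for some $i$.

The next lemma is the key step. Let $e_j$ denote the $j$-th unit vector.

**Lemma 3.** *Let $\alpha=\min\{x_i: i\text{ odd}\}$. For every even $j$, there are a convex combination $q^j$ of four openings of $x$ and a number $\Lambda_j\ge4$ such that*
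$$x=q^j+\frac{x_j+\alpha}{\Lambda_j}\,e_j.\tag{1}$$

*Proof.* The four openings and their weights are listed in Appendix B. ∎

Openings thus supply all the load except for a remainder on one even arc. The even arcs form a matching, so their remainders can be served at the same time.

### C. The Conversion Algorithm

A cycle node is a *through node* if one of its cycle arcs enters it and the other leaves it. Every odd cycle has a through node, because the arc directions cannot alternate all the way around.

> **Algorithm 1: Converting an FD slot.**
> 1. Write the slot as a convex combination of extreme points of $P$. Treat each point $x$ as follows, with its components in parallel.
> 2. Serve each tree component by Lemma 2.
> 3. In a component with a cycle, choose a through node $v_0$. Number the cycle $v_0,v_1,\dots,v_n=v_0$, where arc $i$ joins $v_{i-1}$ and $v_i$.
> 4. Compute (1) for every even $j$ and average these identities.
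> 5. Serve each opening, together with the unchanged loads off the cycle, by Lemma 2. Serve the remainders simultaneously on the even arcs.

**Theorem 1.** *Under the MAX-SU-SM model, with the NI or PI model, a network of odd girth $g$ admits stretch*
$$2+\frac1{2(g-1)}\le\frac94 .$$
*Applied to each slot of an FD schedule, Alg. 1 finds such an HD schedule in polynomial time.*

*Proof.* See Appendix C. ∎

### D. Networks with a Bounded Number of RF Chains

Suppose that both cycle arcs at a node leave it. If the node never receives, Lemma 2 applies. Otherwise, by Lemma 1, it receives at least one whole stream, so it has a spare RF chain while transmitting. This observation improves the bound.

**Theorem 2.** *Assume the MAX-SU-SM model, with the NI or PI model, and let $R$ be an integer with $r(v)\le R$ for all $v$.*

1. *If $g>R$, the network admits stretch $2$.*
2. *If $R=4$ or $R\ge8$, the network admits stretch $\frac94-\frac1R$.*

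*Both conversions take polynomial time.*

*Proof.* See Appendix D. ∎

## V. Tightness of the Bounds for Max-Min Throughput

An FD slot that is hard to convert does not by itself give a large gain, since an HD scheduler may route the traffic differently. We first show that suitable capacities remove this possibility.

### A. From Link Weights to Link Capacities

**Lemma 4.** *Assume the NI model. Let $L$ be acyclic, with $B$ the set of nodes that have no incoming arc, and fix $r$ and $d$. Let $x$ be an FD slot that uses every link. Let $w\in\mathbb R^E_{>0}$ satisfy $w\cdot y\le H$ for every HD slot $y$. Then there are capacities, equal among the streams of each link, for which*
$$\Gamma\ge\frac{w\cdot x}{H}.$$
*The inequality still holds if reverse links of the same capacities are added.*

*Proof.* See Appendix E. ∎

By the last statement, all our lower bounds are compatible with channel reciprocity.

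### B. The Extremal Networks

Let $g\ge3$ be odd and $k\ge1$ an integer. Take a cycle $v_0,v_1,\dots,v_g=v_0$. Arc $i$ joins $v_{i-1}$ and $v_i$ and points from the even index to the odd index. Thus arc $1$ leaves $v_0$ and arc $g$ enters it.

For $1\le i<g$, add a pendant node $u_i$. If $i$ is even, $u_i$ is a macro BS with the link $(u_i,v_i)$. If $i$ is odd, it is a relay BS with the link $(v_i,u_i)$. All cycle nodes are relay BSs. Set
$$r(v_0)=2k,\qquad r(v_i)=4k,\qquad r(u_i)=1\qquad(1\le i<g).$$
A pendant link takes only one RF chain from a full-duplex node. It prevents a half-duplex node from using the cycle at all.

**Theorem 3.** *Under the MAX-SU-SM and NI models, this network has capacities for which*
$$\Gamma\ge2+\frac1{2(g-1)}-\frac1{4k}.$$

*Proof.* See Appendix F. ∎

**Corollary 1.** *Assume the MAX-SU-SM model, with the NI or PI model.*

1. *The supremum of $\Gamma$ over networks of odd girth $g$ is $2+\frac1{2(g-1)}$. In particular, it is $2$ over bipartite networks and $9/4$ over all networks.*
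2. *If $R$ is a positive multiple of four, the maximum of $\Gamma$ over networks with at most $R$ RF chains per node is $\frac94-\frac1R$.*

*Proof.* Theorems 1 and 2 give the upper bounds. For finite $g$, let $k\to\infty$ in Theorem 3. For $g=\infty$, apply Lemma 4 to a directed path with $1,2,1$ RF chains, taking $x=w=(1,1)$ and $H=1$. For the second statement, take $g=3$ and $k=R/4$. ∎

## VI. Extension to Other Network Models

We consider one restriction of the main model and two relaxations.

A *uniform orthogonal network* [1] satisfies the NI and MAX-SU-SM models, has the same number $\rho$ of RF chains at every relay BS, and has a multiple of $\rho$ at every macro BS. In the *separate-chain model*, which is not part of [1], a full-duplex node may transmit $r(v)$ streams and receive $r(v)$ streams at once. HD slots are unchanged.

**Theorem 4.** *The supremum of $\Gamma$ is*

1. *$3/2$ over uniform orthogonal networks;*
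2. *$3$ under the MAX-SU-SM model with separate chains;*
3. *$4$ under the REAL-SU-SM model.*

*Statements 2 and 3 hold for both interference models. Under the REAL-SU-SM model, networks with single-stream links and four RF chains per node already have $\Gamma>3-\varepsilon$ for any $\varepsilon>0$ and suitable topology and capacities.*

*Proof.* See Appendix G. ∎

With four RF chains per node, full-duplex radios can therefore nearly triple the throughput over single-stream links. With maximum spatial multiplexing they can at most double it.

## VII. Numerical Example

Consider the network of §V-B with $g=3$ and $k=2$. Call its macro BS $s$ and its relay BSs $a,v,b,t$. These five nodes have $1,8,4,8,1$ RF chains. Let $f=(1+\sqrt{145})/18\approx0.7245$. Table I gives the capacities produced by Lemma 4. Its condition that $w_l/c(l)$ be a difference of node potentials reads $\frac2{1+f}+\frac2f=\frac5{2-f}$, which this $f$ satisfies.

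**Table I. A network with gain 17/8. Slot entries are numbers of streams.**

| | $(s,a)$ | $(a,v)$ | $(v,b)$ | $(a,b)$ | $(b,t)$ | Length |
|---|---|---|---|---|---|---|
| Weight $w$ | 4 | 1 | 1 | 1 | 4 | |
| Capacity $c$ | $4$ | $\frac{1+f}2$ | $\frac f2$ | $\frac{2-f}5$ | $1$ | |
| FD slot | 1 | 2 | 2 | 5 | 1 | 1 |
| HD slot 1 | 1 | 0 | 0 | 0 | 1 | 3/4 |
| HD slot 2 | 0 | 0 | 0 | 8 | 0 | 3/8 |
| HD slot 3 | 0 | 4 | 0 | 4 | 0 | 1/4 |
| HD slot 4 | 0 | 0 | 4 | 4 | 0 | 1/4 |
| HD slot 5 | 1 | 0 | 4 | 0 | 0 | 1/4 |
| HD slot 6 | 0 | 4 | 0 | 0 | 1 | 1/4 |

The FD slot gives each relay BS throughput $1$. This is optimal, because the four relay BSs share one macro link of capacity $4$. The six HD slots, obtained from the proof of Theorem 2, carry the same loads in time $17/8$. The FD slot has weight $17$, while no HD slot has weight above $8$. Hence $\theta_{\rm FD}=1$ and $\theta_{\rm HD}=8/17$.

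## VIII. Conclusion

We determined the largest advantage of ideal full-duplex radios in the backhaul model of [1]. With maximum spatial multiplexing, the supremum of the gain in max-min throughput is $9/4$. In that model, a gain above two requires an odd cycle and a node with more than four RF chains.

These are worst-case results, and the extremal networks use specially chosen capacities. They are consistent with the small gaps seen in the simulations of [1]. We have not determined the exact gain for every $R$, or its joint dependence on $g$ and $R$.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Call $v$ tight if $x(\delta(v))=r(v)$. Since $x$ is extreme, no nonzero vector $z$ on its support has $z(\delta(v))=0$ at all tight nodes. Each component with an arc therefore has at most as many arcs as tight nodes. So it is a tree, or it has exactly one cycle and all its nodes are tight. The cycle is odd, because alternating signs on an even cycle would give such a $z$.

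In the second case, removing leaves one at a time shows that the loads off the cycle are integers. Any two consecutive cycle loads then have an integer sum. Twice a cycle load is an alternating sum of these integers. ∎

*Lemma 2.* In case 1, all arcs of the support go from a set of transmitters to a disjoint set of receivers. The incidence matrix of a bipartite graph is totally unimodular [10]. Hence $y$ is a convex combination of nonnegative integer vectors on this support that obey the RF chain constraints. These vectors also obey the link limits, since $d((u,v))=\min(r(u),r(v))$. They are therefore HD slots.

For a forest, properly color the nodes with two colors and write $y=y^1+y^2$ according to the color of each arc's tail. Case 1 applies to both parts.

If the only cycle contains a one-way node $u$, move one of its cycle arcs to a new copy of $u$. Split the resulting forest as above, and then identify the two copies. Both parts are admissible because they are at most $y$. Node $u$ is one-way in both, so case 1 again applies. ∎

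### B. Proof of Lemma 3

Fix an even $j$ and define
$$\beta=\min\big(\{x_i:i<j,\ i\text{ odd}\}\cup\{x_i:i\ge j,\ i\text{ even}\}\big),$$
$$\gamma=\min\big(\{x_i:i\le j,\ i\text{ even}\}\cup\{x_i:i>j,\ i\text{ odd}\}\big).$$
Since $1<j<n$ and $n$ is odd,
$$\beta\le x_1,\qquad\gamma\le x_n,\qquad\beta,\gamma\le x_j.\tag2$$

Given $z\in\mathbb R^n$, set $y_i=x_i+z_i$ for odd $i$ and $y_i=x_i-z_i$ for even $i$. We use the following four vectors $z$.

| | $z_i$ for $i<j$ | $z_j$ | $z_i$ for $i>j$ | Weight |
|---|---|---|---|---|
| A | $-\alpha$ | $-\alpha$ | $-\alpha$ | $\frac{\beta+\gamma}{2\alpha}$ |
| B | $-\beta$ | $\beta$ | $\beta$ | $\frac{\alpha+\gamma}{2\beta}$ |
| C | $\gamma$ | $\gamma$ | $-\gamma$ | $\frac{\alpha+\beta}{2\gamma}$ |
| D | $\gamma$ | $x_j$ | $\beta$ | $1$ |

We first check that each row gives an opening. In rows A, B and C, the decreased coordinates are exactly those over which $\alpha$, $\beta$ and $\gamma$, respectively, are minimized. So $y\ge0$ and (O3) holds. In row D, $y_j=0$, the earlier even coordinates decrease by $\gamma$, and the later ones decrease by $\beta$. Again $y\ge0$.

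Each $z$ is constant on either side of $j$. Thus (O1) reduces to $z_{j-1}\le z_j$ and $z_{j+1}\le z_j$. Condition (O2) says that $z_1\le x_n$ and $z_n\le x_1$. All these inequalities follow from (2) and the positivity of $\alpha,\beta,\gamma$.

Now add the rows with the listed weights. The three columns give
$$\begin{aligned}
i<j:&\quad-\tfrac{\beta+\gamma}2-\tfrac{\alpha+\gamma}2+\tfrac{\alpha+\beta}2+\gamma=0,\\
i=j:&\quad-\tfrac{\beta+\gamma}2+\tfrac{\alpha+\gamma}2+\tfrac{\alpha+\beta}2+x_j=x_j+\alpha,\\
i>j:&\quad-\tfrac{\beta+\gamma}2+\tfrac{\alpha+\gamma}2-\tfrac{\alpha+\beta}2+\beta=0.
\end{aligned}$$
The total weight is
$$\Lambda_j=1+\frac12\Big(\frac\alpha\beta+\frac\beta\alpha\Big)+\frac12\Big(\frac\alpha\gamma+\frac\gamma\alpha\Big)+\frac12\Big(\frac\beta\gamma+\frac\gamma\beta\Big)\ge4.$$
Since $j$ is even, the weighted average of the four openings is $q^j=x-\frac{x_j+\alpha}{\Lambda_j}e_j$. ∎

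### C. Proof of Theorem 1

Let $x$ be an extreme point of $P$. Its tree components are served in time $2$ by Lemma 2. Consider a component with an odd cycle of length $n\ge g$, numbered as in Alg. 1.

Extend any opening of $(x_1,\dots,x_n)$ by the unchanged loads off the cycle. We claim that the result is admissible. At a node other than $v_0$, the total load does not increase, by (O1). At $v_0$, each direction contains exactly one cycle arc. By (O2), the load in either direction is at most $x_1+x_n$ plus the load off the cycle at $v_0$. This is at most $r(v_0)$.

By (O3), the support of the extended opening is a forest. It is therefore served in time $2$, and so is any convex combination of extended openings.

Next let $m=\sum_{j\text{ even}}(x_j+\alpha)e_j$. Its support is a matching. Moreover,
$$x_j+\alpha\le\min(x_{j-1}+x_j,\ x_j+x_{j+1})\le\min\big(r(v_{j-1}),r(v_j)\big).$$
So $m$ is served in time $1$ by Lemma 2.

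Average (1) over the $(n-1)/2$ even indices. On the component, this gives
$$x\le q+\frac1{2(n-1)}\,m,$$
where $q$ is a convex combination of extended openings. The component is thus served in time $2+\frac1{2(n-1)}\le2+\frac1{2(g-1)}$. Serving components in parallel and combining the extreme points proves the bound.

The decompositions in Alg. 1 and Lemma 2 write a rational point of an explicitly given polytope as a convex combination of at most $|E|+1$ extreme points. This can be done in polynomial time [14]. Each cycle needs $2(n-1)$ openings, so the whole conversion is polynomial. ∎

### D. Proof of Theorem 2

As before, it suffices to treat a component of an extreme point $x$ that has an odd cycle of length $n$. If a cycle node is one-way, Lemma 2 gives time $2$. Assume that none is. Lemma 1 then has two consequences.

- (S1) If both cycle arcs leave a node, some arc off the cycle enters it with load at least $1$. Its outgoing load can therefore grow by $1$ without violating admissibility. The symmetric statement holds if both cycle arcs enter the node.
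- (S2) At a through node, the load in each direction is at least $1/2$. Each direction can therefore grow by $1/2$ without violating admissibility.

*Case 1: $n>R$.* Add $1/2$ to every cycle load. The result is admissible by (S1) and (S2). Since $2\sum_ix_i\le nR$, the Cauchy–Schwarz inequality gives
$$\sum_{i=1}^n\frac1{2x_i+1}\ge\frac{n^2}{n(R+1)}\ge1.$$
Choose probabilities $p_i\le1/(2x_i+1)$ with sum $1$, and delete one cycle arc according to this distribution. Every outcome is admissible and supported on a forest. The mean load on arc $i$ is $(x_i+\frac12)(1-p_i)\ge x_i$. So time $2$ suffices. This proves statement 1.

For statement 2, assume that $R=4$ or $R\ge8$.

*Case 2: $n\ge5$.* If $R=4$, Case 1 applies. If $R\ge8$, Appendix C gives time at most $2+\frac18\le\frac94-\frac1R$.

*Case 3: a directed triangle.* Label the loads so that $x_1\le x_2\le x_3$. The cycle vector is a convex combination of $(0,x_1+x_2,x_3)$ and $(x_1+x_2,0,x_3)$. Each cycle node has one cycle arc in each direction, and its original cycle load is at least $x_1+x_2$. Both vectors therefore extend to admissible vectors on forests, and time $2$ suffices.

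*Case 4: any other triangle.* There is exactly one through node $v_0$, so (S1) holds at $v_1$ and $v_2$. Apply Lemma 3 to $(x_1,x_2+1,x_3)$ with $j=2$. Its openings extend to admissible vectors, by (O1) and (S1) at $v_1,v_2$ and by (O2) at $v_0$.

Put $\mu=x_2+1+\min(x_1,x_3)$. By (S1), $\mu\le\min(r(v_1),r(v_2))\le R$, so $\mu e_2$ is served in time $1$. By (1),
$$x\le q+\Big(\frac\mu4-1\Big)e_2\le q+\Big(\frac14-\frac1R\Big)\mu e_2,$$
where $q$ is served in time $2$. The total time is at most $\frac94-\frac1R$.

All four constructions are explicit, so the running time is polynomial as in Appendix C. ∎

### E. Proof of Lemma 4

Consider potentials $p\in\mathbb R^V$ with $p=0$ on $B$ and $p_v>p_u$ for every arc $(u,v)$. Since $L$ is acyclic, they form a nonempty open subset of $\mathbb R^M$. Reachability gives $p_v>0$ for all $v\in M$. Define
$$\Phi(p)=\sum_{l=(u,v)\in E}w_lx_l\log(p_v-p_u)-\sum_{v\in M}p_v.$$
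With $\bar p=\max_vp_v$, we have $\Phi(p)\le(w\cdot x)\log\bar p-\bar p$. Hence the superlevel sets of $\Phi$ are bounded. On a bounded set, $\Phi$ tends to $-\infty$ whenever the potential difference along an arc tends to zero. So $\Phi$ attains its maximum at some $p$.

Set $c(l)=w_l/(p_v-p_u)$ for $l=(u,v)$. The equation $\partial\Phi/\partial p_v=0$ reads
$$\sum_{l\in\delta^-(v)}c(l)x_l-\sum_{l\in\delta^+(v)}c(l)x_l=1\qquad(v\in M).$$
The slot $x$ thus gives every relay BS throughput $1$, and $\theta_{\rm FD}\ge1$.

For any slot $y$ run for unit time,
$$\sum_{v\in M}p_vh_v=\sum_{l=(u,v)}c(l)\,y_l\,(p_v-p_u)=w\cdot y.\tag3$$
Taking $y=x$ gives $\sum_{v\in M}p_v=w\cdot x$. Averaging (3) over an optimal HD schedule gives $\theta_{\rm HD}\,(w\cdot x)\le H$, which proves the bound.

If reverse links are added, they contribute only nonpositive terms to the middle sum in (3). The restriction of an HD slot to the original links is still an HD slot. So the bound is unchanged. ∎

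### F. Proof of Theorem 3

The network is acyclic. A topological order lists the even $u_i$, the even $v_i$ with $i\ge2$, then $v_0$, the odd $v_i$ with $i<g$, and the odd $u_i$.

Give weight $1$ to the cycle arcs and $2k$ to the pendant arcs. Let $x$ have $k$ streams on each odd cycle arc, $3k-1$ on each even cycle arc, and one on each pendant arc. This uses exactly $r(v)$ chains at every node, so $x$ is an FD slot. Its weight is
$$w\cdot x=\frac{g+1}2k+\frac{g-1}2(3k-1)+2k(g-1)=4k(g-1)+k-\frac{g-1}2.$$

**Claim:** Every HD slot has weight at most $H=2k(g-1)$.

Among $v_1,\dots,v_{g-1}$, suppose that $a$ even nodes and $b$ odd nodes have an idle pendant arc. The pendant arcs contribute $2k(g-1-a-b)$. A node with an active pendant arc carries no cycle stream, because its cycle arcs have the opposite direction. It remains to show that there are at most $2k(a+b)$ cycle streams.

Node $v_0$ leaves arc $g$ or arc $1$ idle. Suppose that arc $g$ is idle. Counting streams at their tails and at their heads bounds their number by
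$$\min(4ka+2k,\ 4kb).$$
If $b\le a$, the second term is at most $2k(a+b)$. If $b\ge a+1$, the first term is at most $2k(a+b)$. If arc $1$ is idle instead, the same argument applies with $a$ and $b$ exchanged. This proves the claim.

Lemma 4 now gives $\Gamma\ge(w\cdot x)/H=2+\frac1{2(g-1)}-\frac1{4k}$. ∎

### G. Proof of Theorem 4

Each upper bound uses only links in the support of the FD slot, so interference plays no role. Each lower bound uses the NI model.

For a node set $S$, let $w^+(S)$ be the weight of the arcs leaving $S$, and let $\operatorname{cut}(S)$ be the weight of the arcs crossing in either direction. As in [9], we use the identity
$$2w^+(S)=\operatorname{cut}(S)+\sum_{v\in S}\big(w(\delta^+(v))-w(\delta^-(v))\big).\tag4$$

*1) Uniform orthogonal networks.* Links entering macro BSs do not help either optimum, so delete them. As in [1], split each macro BS into nodes with $\rho$ chains, and distribute the streams of an FD slot $x$ among them. HD slots of the split network give HD slots of the original network.

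Now $x/\rho$ is a fractional matching. The extreme fractional matchings consist of node-disjoint arcs of value $1$ and odd cycles of value $1/2$ [10]. An odd cycle splits into three matchings. Run each for time $1/2$ with $\rho$ streams per arc. This gives $\Gamma\le3/2$.

For the lower bound, take an acyclic triangle with two chains per node, and let $x=w=(1,1,1)$. An HD slot leaves one arc at the middle node idle. The other two arcs share a node, so $H=2$. Lemma 4 gives $\Gamma\ge3/2$.

*2) Separate chains.* An FD slot is now an admissible integer vector. Replace every node by a transmitting copy and a receiving copy. The admissible vectors form the polytope $P$ of this bipartite graph, so their extreme points are supported on forests of it, by Lemma 1.

In such a support, any $s$ original nodes span at most $2s-1$ arcs. Every subgraph thus has a node of degree at most three, and the support can be properly colored with four colors. For each of the six pairs of colors, keep the arcs from that pair to the other pair. Each part is served in time $1$ by Lemma 2, and each arc lies in exactly two parts. The total time is $6/2=3$.

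For the lower bound, take nodes $a_0,\dots,a_N$ with $N+1$ chains and $b_1,\dots,b_N$ with one chain. Each arc $(a_{i-1},a_i)$ has $x_l=N$ and $w_l=1/N$. The arcs $(a_{i-1},b_i)$ and $(b_i,a_i)$ have $x_l=w_l=1$. Then $x$ is an FD slot with $w\cdot x=3N$.

Apply (4) with unit weights to the transmitters of an HD slot. Each triangle contributes at most $2$ to the cut, and the last sum is at most $2$. So at most $N+1$ links are active. Each contributes at most $1+1/N$ to $w\cdot y$. The proof of Lemma 4 applies unchanged in this model and gives $\Gamma\ge3N^2/(N+1)^2$, which tends to $3$.

*3) REAL-SU-SM.* Given an FD slot, make each node a transmitter or a receiver independently with equal probability. Keep every link from a transmitter to a receiver, with all its active streams. Each link is kept with probability $1/4$. Running the outcomes for total time $4$, in proportion to their probabilities, carries the original data. Thus $\Gamma\le4$.

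For the lower bound, we use the overlapping transitive tournaments of [9, Theorem 3.1]. Take nodes $1,\dots,N$ with $2k$ chains each. For $1\le s\le k$, include every arc $(i,i+s)$ as a single-stream link of weight $k+1-s$. Activating all links is an FD slot of weight $Nk(k+1)/2-O_k(1)$.

The weight of an arc is the number of intervals of $k+1$ consecutive integers that contain both its ends. Exactly $N+k$ such intervals meet the node set, and a cut separates at most $\lfloor(k+1)^2/4\rfloor$ pairs in each. Only the first $k$ and last $k$ nodes contribute to the last sum in (4). Hence we may take
$$H=\frac N2\Big\lfloor\frac{(k+1)^2}4\Big\rfloor+O_k(1).$$
As $N\to\infty$, the lower bound of Lemma 4 tends to $k(k+1)/\lfloor(k+1)^2/4\rfloor$. This equals $3$ for $k=2$ and tends to $4$ as $k\to\infty$. ∎
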